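# When the Two Diagonals of a QLP Factorization Agree: Sharp Gap-Free Certificates for Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A QLP factorization produces two triangular matrices, and the diagonal of each serves as an estimate of the singular values. We ask whether the two estimates must be right when they agree with each other. Let $d$ be the order of the matrices, and let $\eta$ be the largest partial sum of the logarithmic ratios of their diagonal entries. We prove that every singular value lies within a factor $\exp(\eta+\sqrt{2\eta\log d})$ of the corresponding sorted diagonal entry. No spectral gap, pivoting or randomness is needed. We also determine the worst possible factor up to absolute constants: it is $\exp\sqrt{2\eta\log d}$ when $2\eta\le\log d$, and $e^{\eta}\sqrt d$ otherwise. For fixed $\eta$, column pivoting divides the exponent asymptotically by $\sqrt2$. The proofs extend a consequence of the Lebedev–Milin inequality from Toeplitz matrices to all positive definite matrices.

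## I. Introduction

Triangular factorizations are widely used as inexpensive substitutes for the singular value decomposition (SVD). Stewart's QLP decomposition [1] computes an upper triangular factor $R$ and then triangularizes $R^T$ to obtain a lower triangular factor $L$. The moduli of their diagonal entries are called R-values and L-values. Kaloorazi and Chen [2] introduced a randomized partial version, PbP-QLP, which needs neither pivoting nor an SVD.

Their experiments plot both diagonals against the singular values. In the right panel of [2, Fig. 1], the first R-value is $0.991167$ and the first L-value is $0.991227$, while the first singular value is $1.000119$. The two estimates differ by $6\times10^{-5}$, but both are wrong by $9\times10^{-3}$.

A user of the algorithm sees the two diagonals and does not see the singular values. This raises a question: *if the R-values and L-values nearly agree, how far can they be from the singular values?* Equivalently, how badly can the diagonal of the unshifted QLP iteration appear to converge without having converged?

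### A. Contributions

We measure disagreement by a number $\eta$, the *drift*, which is computed from the two diagonals in $O(d)$ operations. The results are as follows.

- All logarithmic errors of the sorted L-values are at most $\eta+\sqrt{2\eta\log d}$ (Theorem 1).
- The worst logarithmic error is determined, for all $\eta$ and $d$, up to an additive constant and also up to a factor $1+o(1)$ as $d\to\infty$ (Theorems 2 and 3).
- Entrywise agreement to relative tolerance $\delta$ forces the errors to vanish if and only if $\delta d\log d\to0$ (Corollary 1).
- The root-mean-square error has a bound independent of $d$ (Theorem 4).
- For fixed $\eta$, pivoting has the same effect on the worst case as replacing $d$ by $\sqrt d$ (Theorem 5).

Theorem 6 transfers the certificate from the computed approximation to the input matrix.

### B. Notation

Matrices are real, arithmetic is exact, and logarithms are natural. Singular values $\sigma_k(\cdot)$ and eigenvalues $\lambda_k(\cdot)$ are in nonincreasing order. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{S_r}$ for the Schatten $r$-norm. The set $[i,j]$ is an interval of integers. The principal submatrix of $M$ on $J$ is $M_J$, with $\det M_\emptyset=1$. The diagonal part of $M$ is $\operatorname{Diag}M$.

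Section II reviews earlier work, and Section III defines the drift. Section IV states the results, Section V illustrates them, and Section VI concludes. The appendices contain the proofs.

## II. Related Works

### A. Deterministic Bounds

The QLP iteration was analyzed by Mathias and Stewart [3], Chandrasekaran and Ipsen [4], and Huckaby and Chan [5]. Their estimates involve norms and singular values of blocks, and their convergence rates depend on gaps in the spectrum. Recent a posteriori bounds for subspace methods likewise use residual norms and gap information [6]. We know of no earlier sharp bound that uses only the two diagonals.

### B. Randomized Bounds

The analyses of randomized QLP in [2], [7], [8] give error bounds in terms of ratios of the unknown singular values. Ballard, Demmel, Dumitriu and Rusciano [9] prove that a randomized URV factorization reveals rank up to polynomial factors. Our bounds are of a different kind: they are evaluated after the computation and hold for every outcome of the random sampling.

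### C. Bases and Toeplitz Matrices

A bound on the drift implies a bound on the basis constant of the rows of $R$. The classical bisection argument for bases, going back to McCarthy and Schwartz [10] and to Gurarii and Gurarii [11], then gives a logarithmic error $O((\sqrt\eta+\eta)\log d)$. The resulting power of $d$ is unavoidable if only the basis constant is used; see [12]. Our bound on the ratio is $d^{o(1)}$ for every fixed $\eta$.

The closest precedent is in the theory of stationary Gaussian sequences [13]. For a spectral density $f=e^g$, the strong Szegő theorem identifies the mutual information between past and future as $\eta=\frac12\sum_{m\ge1}m|\hat g_m|^2$. The Lebedev–Milin inequality, whose connection with that theorem was pointed out by Widom [14], gives $\|f\|_t\le\exp(\hat g_0+2t\eta)$. By Hölder's inequality, the Toeplitz matrix of order $d$ has norm at most

$$e^{\hat g_0}\,e^{2t\eta}d^{1/t},\qquad t\ge1 .$$

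This argument raises the symbol $f$ to a power, and a general matrix has no symbol. Theorem 2 shows that the same bound nevertheless holds, up to an absolute factor, without stationarity.

Our proofs use the parametrization of positive definite matrices by partial correlations, also called Schur parameters. That parametrization and its determinant formulas are classical [15]. To our knowledge, the two four-point inequalities that drive the proofs, Lemmas 4 and 5, are new.

## III. The Drift of a QLP Factorization

### A. Computation of the Drift

Given $A\in\mathbb R^{n_1\times n_2}$ with $n_1\ge n_2\ge d$, PbP-QLP draws a Gaussian matrix $\Phi\in\mathbb R^{n_1\times d}$. It computes an orthonormal basis $\bar P$ for the range of $(A^TA)^qA^T\Phi$, where $q\ge0$. Two unpivoted QR factorizations then give

$$A\bar P=QR,\qquad R^T=\widetilde PL^T .$$

The approximation is $\hat A=QL(\bar P\widetilde P)^T=A\bar P\bar P^T$.

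Except in Theorem 6, the origin of $R$ plays no role. Let $R$ be any nonsingular upper triangular matrix of order $d\ge2$. Put $r_k=|R_{kk}|$ and $\ell_k=|L_{kk}|$, and define

$$\eta_k=\sum_{i=1}^k\log\frac{\ell_i}{r_i},\qquad 0\le k\le d. \tag{1}$$

The **drift** is $\max_k\eta_k$.

Let $M=RR^T=LL^T$. Its leading principal minors are products of the $\ell_i^2$, and its trailing principal minors are products of the $r_i^2$. Hence

$$e^{2\eta_k}=\frac{\det M_{[1,k]}\,\det M_{[k+1,d]}}{\det M}. \tag{2}$$

Thus $\eta_k$ is the mutual information between the first $k$ and the last $d-k$ coordinates of a Gaussian vector with covariance $M$. In particular, $\eta_k\ge0$ and $\eta_0=\eta_d=0$.

Sort the L-values as $\ell_{(1)}\ge\dots\ge\ell_{(d)}$. The errors to be bounded are

$$\varepsilon_k=\left|\log\frac{\sigma_k(R)}{\ell_{(k)}}\right| .$$

Here $\sigma_k(R)=\sigma_k(\hat A)$. For a full factorization these are the singular values of $A$.

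### B. The Drift with Power Iteration

When $q\ge1$, the last orthonormalization in the power iteration is a QR factorization $A^T\bar Q=\bar P\bar R$, where $\bar Q$ has orthonormal columns. We assume that $\bar R$ is nonsingular. Its diagonal supplies one more number,

$$\zeta=\sum_{i=1}^d\log\frac{r_i}{|\bar R_{ii}|}. \tag{3}$$

This number controls the coupling between the computed subspace and its complement.

## IV. Theoretical Analysis

### A. Small Drift Certifies Every Singular Value

We call $\Gamma$ a *certificate* for $R$ if

$$e^{-2\Gamma}D^2\preceq M\preceq e^{2\Gamma}D^2 \tag{4}$$

holds both for $D=\operatorname{diag}(\ell_k)$ and for $D=\operatorname{diag}(r_k)$. By monotonicity of eigenvalues, (4) implies $\varepsilon_k\le\Gamma$ for every $k$.

**Theorem 1.** *If $R$ has drift at most $\eta$, then*

$$\Gamma=\eta+\min\left\{\sqrt{2\eta\log d},\ \tfrac12\log d\right\} \tag{5}$$

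*is a certificate. For every $t\ge1$, so is*

$$\Gamma_t=\frac1{2t}\log\sum_{k=1}^d e^{t(t+1)(\eta_{k-1}+\eta_k)}. \tag{6}$$

*Proof.* See Appendix B.

**Remark 1.** Partition $L$ after row and column $k$. The diagonal blocks of (4) give

$$\sigma_{\min}(L_{11})\ge e^{-\Gamma}\min_{i\le k}\ell_i,\qquad \|L_{22}\|\le e^{\Gamma}\max_{i>k}\ell_i .$$

Thus the two diagonals can also certify that a rank has been revealed.

### B. The Worst Case

Let $\mathcal E(\eta,d)$ be the supremum of $\max_k\varepsilon_k$ over all $R$ of order $d$ with drift at most $\eta$. Define

$$\Psi(\eta,d)=\inf_{t\ge1}\Big(t\eta+\frac{\log d}{2t}\Big)=
\begin{cases}\sqrt{2\eta\log d},&2\eta\le\log d,\\[2pt] \eta+\frac12\log d,&2\eta\ge\log d.\end{cases} \tag{7}$$

In the first regime, (5) exceeds $\Psi$ by $\eta$. This is a leading-order loss when $\eta$ is comparable to $\log d$. A different argument removes it.

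**Theorem 2.** *If $R$ has drift at most $\eta$, then $\Psi(\eta,d)+\frac52$ is a certificate.*

*Proof.* See Appendix C.

**Theorem 3.** *For all $\eta>0$ and $d\ge2$,*

$$\mathcal E(\eta,d)\ge\Psi(\eta,d)-2\min\left\{1,\sqrt{2\eta/\log d}\right\}.$$

*Proof.* See Appendix D.

**Remark 2.** Theorems 1–3 give $-2\le\mathcal E-\Psi\le\min\{\eta,\frac52\}$, with $\mathcal E\le\Psi$ when $2\eta\ge\log d$. Since $\min\{\eta,\frac52\}\le\sqrt{5\eta/2}$, they also give

$$1-\frac2{\log d}\le\frac{\mathcal E(\eta,d)}{\Psi(\eta,d)}\le1+\sqrt{\frac5{4\log d}}\qquad\text{for every }\eta>0. \tag{8}$$

A plot, or a simple stopping test, compares the diagonals entry by entry. The worst case for that comparison can also be determined.

**Corollary 1.** *Over all $R$ with $|\log(\ell_k/r_k)|\le\delta$ for every $k$, the supremum of $\max_k\varepsilon_k$ is*

$$(1+o(1))\,\Psi(\delta d/2,\,d)$$

*as $d\to\infty$, uniformly in $\delta>0$. In particular, it is asymptotic to $\sqrt{\delta d\log d}$ when $\delta d\le\log d$.*

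*Proof.* See Appendix D.

### C. Most Singular Values Are More Accurate

**Theorem 4.** *If $R$ has drift at most $\eta$, then for $1\le j\le d$ the $j$-th largest of $\varepsilon_1,\dots,\varepsilon_d$ is at most*

$$\sqrt{2\eta\log\lceil d/j\rceil}+\sqrt\eta+3\eta .$$

*Proof.* See Appendix E.

**Remark 3.** Since $d^{-1}\sum_j\log\lceil d/j\rceil\le1+\log2$, the root mean square of the errors is at most $3\sqrt\eta+3\eta$ in every dimension. The leading term in Theorem 4 is sharp for fixed $\eta$ and large $d/j$, as a direct sum of $j$ identical examples from Theorem 3 shows.

### D. The Effect of Pivoting

The triangular factors produced by column-pivoted QR are those satisfying

$$R_{ii}^2\ge\sum_{l=i}^jR_{lj}^2\qquad(i<j). \tag{9}$$

Let $\mathcal E_{\rm piv}(\eta,d)$ be the supremum defining $\mathcal E(\eta,d)$, restricted to these factors. This corresponds to Stewart's decomposition with pivoting in the first stage, the version studied in [5].

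**Theorem 5.** *For fixed $\eta>0$, as $d\to\infty$,*

$$\mathcal E_{\rm piv}(\eta,d)=\sqrt{\eta\log d}+O_\eta(1).$$

*Proof.* See Appendix F.

**Remark 4.** Without pivoting, the corresponding value is $\sqrt{2\eta\log d}+O(1)$. Pivoting therefore does not remove the dependence on $d$. The comparison is made at equal drift, and it does not say which algorithm produces the smaller drift on a given input.

### E. Singular Values of the Input Matrix

**Theorem 6.** *In the setting of Section III-B, $\zeta\ge0$, and there are indices $j_1<\dots<j_d$ such that*

$$\left|\log\frac{\sigma_{j_k}(A)}{\ell_{(k)}}\right|\le\varepsilon_k+\zeta+\sqrt{\zeta/2}.$$

*One may take $j_k=k$ for every $k$ with $\sigma_k(R)\ge\|A-\hat A\|$.*

*Proof.* See Appendix G.

**Remark 5.** Some condition is needed to identify the indices. If $\Phi$ is orthogonal to a left singular vector of $A$, the computed factors contain no information about its singular value.

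### F. Computational Cost

Evaluating (1), (3) and (5) takes $O(d)$ operations, as does (6) for each $t$. No off-diagonal entry is read, and no further pass over $A$ is made.

## V. Numerical Illustrations

The following values come from the formulas proved here and from the data plotted in [2]. They are not new simulations.

*Small drift.* Let $d=1000$ and $\eta=10^{-6}$. The upper bound (5) and the explicit lower bound (21) give

$$3.35\times10^{-3}\le\mathcal E(\eta,d)\le3.72\times10^{-3}.$$

*Entrywise agreement.* Let $d=1000$, and take the Markov example of Appendix D with $\eta_k=0.01\min\{k,d-k\}$. Every L-value equals $1$, and every R-value is $e^{\pm0.01}$. Nevertheless, $\sigma_1(R)\ge e^5>148$.

*The experiment in [2].* The values quoted in Section I give $\eta_1\approx6.1\times10^{-5}$. A $2\times2$ matrix with unit L-values and this drift already has error about $\sqrt{\eta_1/2}\approx5.5\times10^{-3}$. The observed error of $8.9\times10^{-3}$ is thus on the expected square-root scale.

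## VI. Conclusion

Agreement between the R-values and L-values certifies the singular values, with no assumption on the spectrum. The relevant measure of agreement is cumulative, and the worst logarithmic error is $\Psi(\eta,d)+O(1)$. For small drift, about half of the agreeing digits can be wrong. We do not know whether $\mathcal E\le\Psi$ holds with no additive term when $2\eta<\log d$.

## Appendix A: Preliminaries

Every positive definite $M$ can be written as $RR^T=LL^T$, so we speak of its R-values, L-values and drift. By (2), three operations preserve the drift and the quantity (6).

- Scaling $M$ to $DMD$, with $D$ positive diagonal, multiplies $\ell_k$ and $r_k$ by $D_{kk}$.
- Reversing the order of the indices exchanges the two diagonals and reverses the sequence $(\eta_k)$.
- Inverting $M$ replaces $(\ell_k,r_k)$ by $(1/r_k,1/\ell_k)$, by Jacobi's identity for complementary minors.

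To prove Theorems 1 and 2, it therefore suffices to prove either inequality in (4) for all matrices with unit L-values, taking $D=I$.

**Lemma 1.** *Let $M$ have drift at most $\eta$.*

*(a) If $x_1,\dots,x_m$ are nonzero vectors supported on successive disjoint intervals, then the matrix $(x_a^TMx_b)$ has drift at most $\eta$.*

*(b) $\ell_k^2\le M_{kk}\le e^{2\eta}\ell_k^2$.*

*(c) $M_{kk}(M^{-1})_{kk}\le4e^{2\eta}$.*

*Proof.* Let $X$ be Gaussian with covariance $M$. Part (a) is the data-processing inequality for mutual information. For (b), $\frac12\log(M_{kk}/\ell_k^2)$ is the mutual information between $X_k$ and $X_{[1,k-1]}$. It lies between $0$ and $\eta_{k-1}$.

For (c), write $\|x\|_M^2=x^TMx$, and let $S$ be the Schur complement of $M_{[k+1,d]}$ in $M$. The eigenvalues of $M_{[1,k]}^{-1}S$ lie in $(0,1]$ and have product $e^{-2\eta_k}$. Hence

$$\|x\|_M^2\ge x_{[1,k]}^TSx_{[1,k]}\ge e^{-2\eta}\,x_{[1,k]}^TM_{[1,k]}x_{[1,k]} .$$

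Truncation to the first $k$ coordinates therefore has $M$-norm at most $e^\eta$. Subtracting two consecutive truncations gives $\sqrt{M_{kk}}\,|x_k|\le2e^\eta\|x\|_M$. Finally, $(M^{-1})_{kk}=\max_{x\ne0} x_k^2/\|x\|_M^2$. ∎

The next lemma splits each index into a group of consecutive indices.

**Lemma 2.** *Let $M$ have unit L-values. Let $V$ have $d$ unit columns, supported on successive intervals that partition its row indices. Then*

$$\widetilde M=I+V(M-I)V^T$$

*has unit L-values and the same drift as $M$. At a cut in group $k$ that leaves squared mass $\phi$ of column $k$ on its left, the quantity (2) for $\widetilde M$ equals*

$$(1-\phi)e^{2\eta_{k-1}}+\phi\, e^{2\eta_k}. \tag{10}$$

*The first assertion also holds with R-values in place of L-values.*

*Proof.* For an interval $J$, Sylvester's identity gives $\det\widetilde M_J=\det(I+(M-I)F)$. Here $F$ is diagonal, and $F_{kk}$ is the squared mass of column $k$ of $V$ in $J$. This determinant is affine in each $F_{kk}$. It is the corresponding principal minor of $M$ when all $F_{kk}\in\{0,1\}$.

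The leading minors of $M$ equal $1$, and its trailing minors are the numbers $e^{2\eta_k}$. Thus the leading minors of $\widetilde M$ equal $1$, and its trailing minors are given by (10). Reversal gives the statement for R-values. ∎

Note that $\widetilde MV=VM$ and that $\widetilde M$ is the identity on the orthogonal complement of the range of $V$.

**Interval functions.** Let $F$ be a function on the subintervals of $[1,d]$, including the empty one. When a pair $i<j$ is fixed, write

$$F_0=F[i+1,j-1],\quad F_1=F[i,j-1],\quad F_2=F[i+1,j],\quad F_3=F[i,j],$$

and put $\Box_{ij}F=F_1+F_2-F_0-F_3$. If $F(\emptyset)=0$, telescoping gives

$$\sum_{i\le k<j}\Box_{ij}F=F[1,k]+F[k+1,d]-F[1,d], \tag{11}$$

$$\sum_{i<j,\ i,j\in J}\Box_{ij}F=\sum_{k\in J}F\{k\}-F(J). \tag{12}$$

Scale the $2\times2$ Schur complement of $M_{[i+1,j-1]}$ in $M_{[i,j]}$ to unit diagonal, and write the result as

$$G=\begin{pmatrix}1&\gamma_{ij}\\ \gamma_{ij}&1\end{pmatrix}.$$

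The number $\gamma_{ij}\in(-1,1)$ is a partial correlation. Put $c_{ij}=-\log(1-\gamma_{ij}^2)$. Then $c_{ij}=\Box_{ij}F$ for $F(J)=\log\det M_J$, so (2) and (11) yield

$$2\eta_k=\sum_{i\le k<j}c_{ij}. \tag{13}$$

For $u\in\mathbb R^d$, define the *energy* $N(J)=u_J^T(M_J)^{-1}u_J$, with $N(\emptyset)=0$. Eliminating the indices between $i$ and $j$ gives

$$N_1=N_0+w_1^2,\qquad N_2=N_0+w_2^2,\qquad N_3=N_0+w^TG^{-1}w. \tag{14}$$

Here $w\in\mathbb R^2$ consists of the residuals of $u_i$ and $u_j$, divided by the square roots of the diagonal entries of the Schur complement. It does not depend on $M_{ij}$. By (14), $N$ is nondecreasing under inclusion.

For a monotone interval function $F$ with $F_0\ne F_3$, set

$$x=\frac{F_1-F_0}{F_3-F_0},\qquad y=\frac{F_2-F_0}{F_3-F_0},\qquad s_{ij}(F)=\sqrt{x(1-y)}+\sqrt{y(1-x)} .$$

Then $0\le s_{ij}(F)\le1$. If $F_0=F_3$, set $s_{ij}(F)=1$.

**Lemma 3.** *(a) Every energy satisfies $s_{ij}(N)^2\ge1-\gamma_{ij}^2$.*

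*(b) Let $F$ be nondecreasing, with $F(\emptyset)=0$ and all $s_{ij}(F)>0$. Then $F$ is the energy of a vector for a positive definite matrix with unit diagonal and $c_{ij}=-2\log s_{ij}(F)$.*

*Proof.* (a) We may assume $N_0<N_3$. The columns $g_1,g_2$ of $G^{1/2}$ are unit vectors. The vector $v=G^{-1/2}w$ satisfies $g_a^Tv=w_a$ and $\|v\|^2=N_3-N_0$. In an orthonormal basis starting with $v/\|v\|$, the two columns are therefore $(\pm\sqrt x,\pm\sqrt{1-x})$ and $(\pm\sqrt y,\pm\sqrt{1-y})$. Their determinant has modulus $\sqrt{1-\gamma_{ij}^2}$, which is consequently at most $s_{ij}(N)$.

(b) Set $M_{kk}=1$ and $u_k=\sqrt{F\{k\}}$. Choose the entries $M_{ij}$ in order of increasing $j-i$. At each step, $M_{ij}$ can be chosen to give any value $\gamma_{ij}\in(-1,1)$, and $M_{[i,j]}$ is then positive definite.

If $F_0=F_3$, then $w=0$, and we take $\gamma_{ij}=0$. Otherwise write $x=\cos^2\phi$ and $y=\cos^2\psi$ with $\phi,\psi\in[0,\pi/2]$, so that $s_{ij}(F)=\sin(\phi+\psi)$. Take $\gamma_{ij}=\cos(\phi+\psi)$ if $w_1w_2\ge0$, and its negative otherwise. The identity

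$$\cos^2\phi+\cos^2\psi-2\cos\phi\cos\psi\cos(\phi+\psi)=\sin^2(\phi+\psi)$$

and (14) give $N_3=F_3$. ∎

## Appendix B: Proof of Theorem 1

Fix $t\ge1$, and put $p=t/(t+1)$ and $\mu_{ij}=e^{tc_{ij}/2}\ge1$. A small partial correlation can change the energy at first order. The next lemma bounds its effect on $N^p$ by a second-order factor.

**Lemma 4.** *For every energy and every pair $i<j$,*

$$N_3^p+N_0^p\le\mu_{ij}\,(N_1^p+N_2^p).$$

*Proof.* We use the three-lines theorem for Schatten norms [16, Ch. 2]. If a matrix function $F$ is bounded and analytic on the strip $0\le\operatorname{Re}z\le t$, then

$$\|F(1)\|_{S_{2p}}\le\Big(\sup_{\operatorname{Re}z=0}\|F(z)\|_{S_2}\Big)^{1-1/t}\Big(\sup_{\operatorname{Re}z=t}\|F(z)\|_{S_1}\Big)^{1/t}.$$

Let $v=G^{-1/2}w$ and $K=N_0I+vv^T$. By (14), $K$ has eigenvalues $N_3$ and $N_0$. The two columns of $Z=K^{1/2}G^{1/2}$ have squared norms $N_1$ and $N_2$.

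Obtain $Z(z)$ from $Z$ by multiplying each nonzero column by its norm raised to the power $(z-1)/(t+1)$. Set $F(z)=Z(z)G^{-z/2}$, so that $F(1)=K^{1/2}$.

If $\operatorname{Re}z=0$, then $G^{-z/2}$ is unitary, and $\|F(z)\|_{S_2}^2=N_1^p+N_2^p$.

If $\operatorname{Re}z=t$, the columns of $Z(z)$ have norms $N_1^p$ and $N_2^p$. Write $|\gamma_{ij}|=\tanh\beta$. Each row of $G^{-z/2}$ has squared norm

$$(G^{-t})_{11}=\cosh^t\beta\,\cosh(t\beta)\le(\cosh\beta)^{t+t^2}.$$

The last inequality follows by integrating $\tanh(t\beta)\le t\tanh\beta$. Expanding $F(z)$ as a sum of two rank-one matrices gives

$$\|F(z)\|_{S_1}\le(\cosh\beta)^{t(t+1)/2}(N_1^p+N_2^p).$$

The three-lines theorem now yields $N_3^p+N_0^p\le\cosh^t\beta\,(N_1^p+N_2^p)$. Finally, $\cosh^t\beta=\mu_{ij}$. ∎

We next construct functions satisfying the opposite inequality. For an index $k$, put $W^{(k)}(J)=0$ if $k\notin J$. Otherwise put

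$$W^{(k)}(J)=\prod_{i<j,\ i,j\in J}\mu_{ij}^{\nu_{ij}},\qquad
\nu_{ij}=\begin{cases}2,&i<k<j,\\ 1,&k\in\{i,j\},\\ 0,&\text{otherwise}.\end{cases}$$

Dropping the indices on $W$ and $\mu$, we claim that for every pair $i<j$,

$$W_3+W_0\ge\mu\,(W_1+W_2). \tag{15}$$

If $k\notin[i,j]$, all terms vanish. If $k=i$, then $W_0=W_2=0$ and $W_3=\mu W_1$. The case $k=j$ is symmetric. If $i<k<j$, then $W_3W_0=\mu^2W_1W_2$ and $W_1,W_2\ge W_0>0$. Hence

$$W_3+W_0-\mu(W_1+W_2)=\frac{(\mu W_1-W_0)(\mu W_2-W_0)}{W_0}\ge0,$$

which proves (15).

Now define

$$U(J)=\sum_kN\{k\}^p\,W^{(k)}(J)-N(J)^p .$$

This function vanishes on the empty set and on singletons. Lemma 4 and (15) give $-\Box_{ij}U\ge(\mu_{ij}-1)(U_1+U_2)$. By (12),

$$U(J)\ge\sum_{i<j,\ i,j\in J}(\mu_{ij}-1)\big(U[i,j-1]+U[i+1,j]\big).$$

All intervals on the right are shorter than $J$, so $U\ge0$ by induction.

The exponent $\nu_{ij}$ counts how many of the two cuts adjacent to $k$ separate $i$ from $j$. Thus (13) gives $W^{(k)}[1,d]=e^{t(\eta_{k-1}+\eta_k)}$. The inequality $U[1,d]\ge0$ reads

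$$(u^TM^{-1}u)^p\le\sum_{k=1}^de^{t(\eta_{k-1}+\eta_k)}\Big(\frac{u_k^2}{M_{kk}}\Big)^p .$$

Hölder's inequality with exponents $t+1$ and $1/p$ gives $u^TM^{-1}u\le e^{2\Gamma_t}\sum_ku_k^2/M_{kk}$. Therefore

$$M\succeq e^{-2\Gamma_t}\operatorname{Diag}M,\qquad \Gamma_t\le(t+1)\eta+\frac{\log d}{2t}. \tag{16}$$

Since $M_{kk}\ge\ell_k^2$, the reduction in Appendix A shows that $\Gamma_t$ is a certificate.

If $0<2\eta\le\log d$, choose $t=\sqrt{\log d/(2\eta)}$ to obtain the certificate $\eta+\sqrt{2\eta\log d}$. If $\eta=0$, let $t\to\infty$.

For unit L-values, Lemma 1(b) also gives $\lambda_1(M)\le\operatorname{tr}M\le de^{2\eta}$. Thus $\eta+\frac12\log d$ is always a certificate. It is the smaller expression in (5) when $2\eta>\log d$. ∎

## Appendix C: Proof of Theorem 2

In place of a power of a Toeplitz symbol, we take a power of the energy and realize it by a new matrix. Fix $t\ge1$ and put

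$$p=\frac t{t+1},\qquad \kappa=\frac{3t}{t+2}\in[1,3).$$

**Lemma 5.** *We have $\kappa\ge2p$. If $N$ is an energy and $\hat N=1+N$, then $s_{ij}(\hat N^\kappa)>0$ and*

$$-2\log s_{ij}(\hat N^\kappa)\le2pt\,c_{ij}+(\kappa-2p)\,\Box_{ij}\log\hat N. \tag{17}$$

*Proof.* Set $a=(\kappa+1)/2=(2t+1)/(t+2)$ and $b=(\kappa-1)/2=(t-1)/(t+2)$. Direct calculation gives

$$\frac at+\frac bp=1,\qquad at+bp=2pt,\qquad bp=\kappa-2p. \tag{18}$$

In particular, $\kappa\ge2p$.

If $N_0=N_3$, then (17) is immediate. Otherwise let $n_m=\log\hat N_m$ for $m=0,1,2,3$. Put $\Delta=n_1+n_2-n_0-n_3$ and $h=(n_3-n_0)/2$, and let

$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=\tfrac12(n_1-n_0,\ n_3-n_2,\ n_2-n_0,\ n_3-n_1)\in[0,h]^4 .$$

For real $\lambda\ne0$, the definition of $s_{ij}$ gives

$$s_{ij}(\hat N^\lambda)=e^{\lambda\Delta/4}\big(\sqrt{\omega_1\omega_2}+\sqrt{\omega_3\omega_4}\big),$$

where

$$\omega_m=\frac{\sinh(\lambda\alpha_m)}{\sinh(\lambda h)}=\frac{\alpha_m}h\prod_{l\ge1}\frac{\pi^2l^2+\alpha_m^2\lambda^2}{\pi^2l^2+h^2\lambda^2}.$$

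Since $\alpha_m\le h$, each factor is log-convex as a function of $\lambda^2$. So each $\omega_m$ is either identically zero or positive and log-convex in $\lambda^2$. Geometric means and sums preserve log-convexity. The sum above is not identically zero, because $s_{ij}(\hat N)=s_{ij}(N)>0$ by Lemma 3(a). Consequently

$$c(\lambda):=-2\log s_{ij}(\hat N^\lambda)=g(\lambda^2)-\lambda\Delta/2,$$

where $g$ is smooth and concave on $(0,\infty)$.

Replace $g$ by its tangent at $1$, and set

$$T(\lambda)=g(1)+g'(1)(\lambda^2-1)-\lambda\Delta/2 .$$

Then $T(\lambda)\ge c(\lambda)\ge0$ for all $\lambda\ne0$. Moreover, $T(1)=c(1)\le c_{ij}$ and $T(-1)=c(1)+\Delta$.

A nonnegative polynomial of degree at most two has the form $T(\lambda)=\|\xi+\lambda\xi'\|^2$ with $\xi,\xi'\in\mathbb R^2$. Since $\xi+\kappa\xi'=a(\xi+\xi')-b(\xi-\xi')$, the triangle and Cauchy–Schwarz inequalities give

$$c(\kappa)\le\Big(a\sqrt{T(1)}+b\sqrt{T(-1)}\Big)^2\le\Big(\frac at+\frac bp\Big)\big(at\,T(1)+bp\,T(-1)\big).$$

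By (18), the right side is $2pt\,c(1)+(\kappa-2p)\Delta$. ∎

Let $M$ have unit L-values and drift at most $\eta$, and let $\|u\|^2=d$. Apply Lemma 2 with groups of sizes $\max\{1,\lceil u_k^2\rceil\}$, taking each column of $V$ constant on its group. The resulting matrix $\widetilde M$ has order $n\le2d$, and the entries of $Vu$ have modulus at most $1$.

Let $N$ be the energy of $Vu$ for $\widetilde M$. Since $\widetilde M_{kk}\ge1$, we have

$$N\{k\}\le1,\qquad X:=1+N[1,n]=1+u^TM^{-1}u .$$

By Lemmas 5 and 3(b), the function $(1+N)^\kappa-1$ is the energy of a vector $u'$ for a matrix $M'$ with unit diagonal. Its coefficients $c'_{ij}$ are the left side of (17), and $(u'_k)^2\le2^\kappa-1\le7$.

Sum (17) over the pairs separated by a cut. By (11) and monotonicity, the sum of $\Box_{ij}\log(1+N)$ is at most $\log X$. By (13), the drift $\eta'$ of $M'$ therefore satisfies

$$2\eta'\le4pt\eta+(\kappa-2p)\log X. \tag{19}$$

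Expand $u'$ in coordinate vectors, and apply the triangle inequality for the norm defined by $(M')^{-1}$. Lemma 1(c) and (19) give

$$X^\kappa-1\le\big(n\cdot\sqrt7\cdot2e^{\eta'}\big)^2\le112\,d^2e^{4pt\eta}X^{\kappa-2p}.$$

Since $X\ge1$ and $\kappa\ge2p$, it follows that $X^{2p}\le113\,d^2e^{4pt\eta}$. Using $2p\ge1$ and $1/p=1+1/t$, we obtain

$$\frac{u^TM^{-1}u}{\|u\|^2}\le\frac Xd\le113\,e^{2t\eta}d^{1/t}.$$

Take the infimum over $t\ge1$, and note that $\frac12\log113<\frac52$. The reduction in Appendix A completes the proof. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

**The case $2\eta\le\log d$.** The example has partial correlations that decay like the reciprocal of the lag, as in the familiar long-memory models [13]. Let $H_m=\sum_{l=1}^m1/l$, with $H_0=0$, and let $\alpha=\sqrt{2\eta/H_d}\le1$. Consider

$$F(J)=\sum_{m=0}^{|J|-1}e^{2\alpha H_m}.$$

For $j-i=m$, the ratios defining $s_{ij}(F)$ are $x=y=(1+e^{2\alpha/m})^{-1}$. Hence $s_{ij}(F)=1/\cosh(\alpha/m)$. Lemma 3(b) realizes $F$ as the energy of the all-ones vector for a matrix $M$ with unit diagonal and

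$$c_{ij}=2\log\cosh(\alpha/m)\le\alpha^2/m^2 .$$

Counting the pairs at distance $m$ across a cut gives

$$\eta_k=\sum_{m=1}^{d-1}\min\{k,d-k,m,d-m\}\,\log\cosh\frac\alpha m\le\frac{\alpha^2H_d}2=\eta. \tag{20}$$

The L-values satisfy $\ell_k^2=\exp(-\sum_{i<k}c_{ik})\ge e^{-\pi^2\alpha^2/6}$. By Jensen's inequality and the identity $\sum_{m<d}H_m=d(H_d-1)$,

$$\lambda_d(M)^{-1}\ge\frac{F[1,d]}d\ge e^{2\alpha(H_d-1)}.$$

Scale $M$ to have unit L-values. This multiplies its smallest eigenvalue by at most $e^{\pi^2\alpha^2/6}$. The scaled example therefore satisfies

$$-\log\sigma_d(R)\ge\alpha(H_d-1)-\frac{\pi^2\alpha^2}{12}. \tag{21}$$

The right side is at least $\alpha H_d-2\alpha\ge\sqrt{2\eta\log d}-2\sqrt{2\eta/\log d}$, as required.

**The case $2\eta>\log d$.** Given any nonnegative $\eta_1,\dots,\eta_{d-1}$, set $\rho_k=\sqrt{1-e^{-2\eta_k}}$. The Markov correlation matrix with entries $\rho_i\cdots\rho_{j-1}$ for $i<j$ has exactly these values of (1). Its L-values are $\ell_k=e^{-\eta_{k-1}}$. After scaling to unit L-values, its diagonal entries are $e^{2\eta_{k-1}}$. In particular, $\sigma_1(R)\ge\exp(\max_k\eta_k)$.

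Now take $\eta_1=\dots=\eta_{d-1}=\eta$, so that $\rho_k^2\ge1-1/d$. Every entry in the trailing block of order $d-1$ of the scaled matrix is at least

$$e^{2\eta}(1-1/d)^{(d-1)/2}\ge e^{2\eta-1/2}.$$

Thus $\sigma_1(R)^2\ge(d-1)e^{2\eta-1/2}$, and $\varepsilon_1\ge\eta+\frac12\log d-1$. This proves Theorem 3. ∎

**Proof of Corollary 1.** Since $\eta_0=\eta_d=0$ and $|\eta_k-\eta_{k-1}|\le\delta$, the drift is at most $\delta d/2$. The upper bound follows from (8).

For the lower bound, put $n=\lfloor d/\log d\rfloor$ and $\eta=\delta(d-n)/2$. Take the example just constructed, of order $n$ and drift at most $\eta$. In both cases the sequence $(\eta_k)$ is first nondecreasing and then nonincreasing, so its total variation is at most $2\eta$.

Split index $k$ into $\max\{1,\lceil|\eta_k-\eta_{k-1}|/\delta\rceil\}$ indices. By (10), the columns of $V$ can be chosen so that the new values of (1) are equally spaced within each group. All increments then have modulus at most $\delta$. The new order is at most $n+2\eta/\delta=d$, and we pad with an identity block if necessary.

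The L-values remain $1$, and the only added singular values equal $1$. The largest error is therefore still at least $(1-2/\log n)\Psi(\eta,n)$. By (7),

$$\Psi(\eta,n)\ge\min\Big\{1-\frac nd,\ \frac{\log n}{\log d}\Big\}\,\Psi(\delta d/2,d),$$

and the minimum tends to $1$ independently of $\delta$. ∎

## Appendix E: Proof of Theorem 4

Partition $[1,d]$ into $j$ intervals of length at most $\lceil d/j\rceil$. Let $B$ be the corresponding block diagonal part of $M$. Each block has drift at most $\eta$ by Lemma 1(a).

The squared $k$-th L-value of $B$ is the variance of coordinate $k$ conditioned on only some of the earlier coordinates. It therefore lies between $\ell_k^2$ and $M_{kk}\le e^{2\eta}\ell_k^2$. Applying Theorem 1 to the blocks gives

$$\left|\tfrac12\log\lambda_k(B)-\log\ell_{(k)}\right|\le2\eta+\sqrt{2\eta\log\lceil d/j\rceil}. \tag{22}$$

Put $C=B^{-1/2}MB^{-1/2}$, which has trace $d$. Removing the blocks one at a time and using (2) and Lemma 1(a), we obtain $-\log\det C\le2(j-1)\eta$.

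The Gel'fand–Naimark theorem [17, Sec. III.4] states that $\log\sigma(XY)-\log\sigma(Y)$ is majorized by $\log\sigma(X)$ for nonsingular $X$ and $Y$. Apply it with $X=C^{1/2}$ and $Y=B^{1/2}$. The vector with entries

$$y_k=\log\lambda_k(M)-\log\lambda_k(B)$$

is then majorized by $(\log\lambda_k(C))_k$. For the nonnegative convex function $h(y)=e^y-1-y$, this gives

$$\sum_kh(y_k)\le\operatorname{tr}C-d-\log\det C\le2(j-1)\eta .$$

Hence $h(y_k)\le2\eta$ for all but at most $j-1$ indices. The elementary bound $h(y)\ge y^2/(2+|y|)$ shows that $|y_k|/2\le\eta+\sqrt\eta$ at these indices. Adding this to (22) proves the theorem. ∎

## Appendix F: Proof of Theorem 5

Fix $\eta>0$, take $d$ large, and put $w=\eta+\sqrt{2\eta\log d}$. Implied constants may depend on $\eta$. We may assume that $R$ has positive diagonal.

**A block estimate.** Partition $[1,d]$ into at most $m$ intervals, where $\log m\ge2\eta$. Put $\Gamma=\eta+\sqrt{2\eta\log m}$, and let the subscript $b$ denote the block diagonal part.

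Split a vector $x$ into its nonzero pieces on these intervals. By Lemma 1(a), we may apply (16) to their Gram matrix. Evaluating at the all-ones vector gives $x^TMx\ge e^{-2\Gamma}x^TM_bx$. The same holds for $M^{-1}$. Since

$$M_b\succeq R_bR_b^T,\qquad (M^{-1})_b\succeq(R_bR_b^T)^{-1},$$

we conclude that

$$e^{-2\Gamma}R_bR_b^T\preceq M\preceq e^{2\Gamma}R_bR_b^T. \tag{23}$$

**Upper bound.** Condition (9) implies $r_1\ge\dots\ge r_d$. Fix $k$. Let one block consist of the indices with $r_i>e^wr_k$, and another of those with $r_i<e^{-w}r_k$. Empty blocks are omitted.

By Theorem 1, the triangular matrix $U=\operatorname{diag}(r_i)^{-1}R$ satisfies $\|U^{\pm1}\|\le e^w$. The same bounds hold for its diagonal blocks. All singular values of the first block of $R$ are thus at least $r_k$, and those of the last block are at most $r_k$.

Divide the remaining indices into intervals of length at most $\sqrt d$, on each of which $\log r_i$ varies by at most $\tau=1/(16\sqrt d)$. The total number of blocks is $O(\sqrt d\,(1+w))=O(\sqrt{d\log d})$.

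On such an interval $[a,b]$, write the block of $R$ as $\operatorname{diag}(r_a,\dots,r_b)(I+F)$. By (9), column $j$ of $F$ has squared norm at most

$$\frac{r_a^2-r_j^2}{r_b^2}\le e^{2\tau}-1\le4\tau .$$

Hence $\|F\|^2\le4\tau\sqrt d=1/4$. The singular values of this block are therefore within a factor $2$ of its diagonal entries.

It follows that $R_b$ has at least $k$ singular values not below $r_k/2$, and at least $d-k+1$ not above $2r_k$. So $r_k/2\le\sigma_k(R_b)\le2r_k$.

In (23) we can take $\log m=\frac12\log d+O(\log\log d)$. This gives

$$|\log(\sigma_k(R)/r_k)|\le\sqrt{\eta\log d}+O(1).$$

Finally, $|\log(\ell_i/r_i)|=|\eta_i-\eta_{i-1}|\le\eta$ for every $i$. Hence $|\log(\ell_{(k)}/r_k)|\le\eta$, and the upper bound follows.

**Lower bound.** Put $K=e^{2w}$ and $n=\lfloor\sqrt{d/K}\rfloor$. Reverse the first example of Appendix D, taken of order $n$. This gives $M=UU^T$ with drift at most $\eta$, where $U$ is unit upper triangular. By (21) and Theorem 1,

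$$-\log\sigma_n(U)\ge\sqrt{2\eta\log n}-2,\qquad \|U\|^2\le K .$$

Apply Lemma 2 with $n$ groups of sizes at least $\lfloor d/n\rfloor$ and total size $d$, taking each column of $V$ constant on its group. Then

$$\widetilde U=I+V(U-I)V^T$$

is unit upper triangular, has identity diagonal blocks, and satisfies $\widetilde U\widetilde U^T=\widetilde M$. The off-diagonal part of each of its columns has squared norm at most

$$\theta:=K/\lfloor d/n\rfloor\le2/n .$$

For large $d$ we have $\theta\le1/2$. Obtain $R$ by multiplying the rows of $\widetilde U$ in group $a$ by $(1-\theta)^{a/2}$. This scaling preserves the drift.

If $i<j$ lie in the same group, (9) holds with equality. If $j$ lies in a later group, then

$$\sum_{l=i}^jR_{lj}^2\le\theta R_{ii}^2+(1-\theta)R_{ii}^2=R_{ii}^2 .$$

So $R$ satisfies (9).

All R-values are at least $(1-\theta)^{n/2}\ge e^{-2}$, so all L-values are at least $e^{-2-\eta}$. Also, $\sigma_d(R)\le\sigma_d(\widetilde U)\le\sigma_n(U)$. Therefore

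$$\varepsilon_d\ge\sqrt{2\eta\log n}-4-\eta .$$

Since $\log n=\frac12\log d-O(\sqrt{\log d})$, the right side is $\sqrt{\eta\log d}-O(1)$. ∎

## Appendix G: Proof of Theorem 6

Extend $\bar P$ to an orthogonal matrix $[\bar P\ \ \bar P_\perp]$. From $A^T\bar Q=\bar P\bar R$ we obtain $\bar Q^TA\bar P=\bar R^T$ and $\bar Q^TA\bar P_\perp=0$. Put

$$X=(I-\bar Q\bar Q^T)A\bar P,\qquad Y=A\bar P_\perp .$$

In the extended basis, $A^TA$ becomes

$$S=\begin{pmatrix}R^TR&X^TY\\ Y^TX&Y^TY\end{pmatrix},\qquad R^TR=\bar R\bar R^T+X^TX .$$

The matrix $I-R^{-T}X^TXR^{-1}$ has eigenvalues in $(0,1]$ and determinant $e^{-2\zeta}$. Thus $\zeta\ge0$, and $\rho=\|XR^{-1}\|$ satisfies $1-\rho^2\ge e^{-2\zeta}$. In particular, $\rho^2\le2\zeta$.

For all vectors $x$ and $y$, we have $2|x^TX^TYy|\le\rho(\|Rx\|^2+\|Yy\|^2)$. Hence

$$(1-\rho)S_b\preceq S\preceq(1+\rho)S_b,\qquad S_b=\operatorname{diag}(R^TR,\,Y^TY).$$

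Let $j_k$ be the position of $\sigma_k(R)^2$ in the ordered spectrum of $S_b$, with ties resolved in favor of the first block. Then

$$\left|\log\frac{\sigma_{j_k}(A)}{\sigma_k(R)}\right|\le-\tfrac12\log(1-\rho)\le\zeta+\tfrac12\log(1+\rho)\le\zeta+\sqrt{\zeta/2}.$$

Adding $\varepsilon_k$ gives the stated bound. Since $\|Y\|=\|A-\hat A\|$, we have $j_k=k$ whenever $\sigma_k(R)\ge\|A-\hat A\|$. ∎
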